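\documentclass[oneside,reqno,11pt,a4paper]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sect}[1]{Sect.~\ref{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\norm}[2]{\|#2\|_{#1}}
\newcommand{\mean}[2]{\langle #2\rangle_{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pk}[1]{\mathbb{P}^{#1}}
\newcommand{\PF}{\mathcal{P}^{k}}
\newcommand{\n}{\bm{n}}
\newcommand{\ah}{a_\ell}
\newcommand{\aH}{a_{\ell-1}}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
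\DeclareMathOperator{\osc}{osc}

\title[Multigrid for HHO on non-convex domains]{Geometric multigrid for hybrid high-order methods on non-convex domains and agglomerates of bounded perimeter ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyse the agglomeration-based V-cycle of Badia and Manyer for hybrid high-order discretisations, of fixed degree, of the Poisson problem in two and three dimensions. With sufficiently many smoothing steps it contracts uniformly in the mesh size and the number of levels on every bounded polytope, without elliptic regularity. The only condition on the shape of a cell $t$ is $\operatorname{diam}(t)\,|\partial t|\lesssim|t|$, so cells need not be star-shaped or even connected. The meshes may be graded, provided that nearby cells have comparable sizes, the coarsest mesh is quasi-uniform, and cell sizes grow geometrically under coarsening. Under the same hypotheses the variable V-cycle is a uniform preconditioner. An example shows that the threshold on the number of smoothing steps cannot be dropped.
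\end{abstract}

\maketitle

\section{Introduction}

Hybrid High-Order (HHO) methods \cite{DD} approximate partial differential equations with unknowns on the cells and faces of a polytopal mesh. Static condensation leaves a system for the face unknowns alone. A union of cells is again a polytope, so one can coarsen by agglomeration and rediscretise on each level. The coarse forms obtained in this way are not inherited from the fine one, and the coarse correction can increase the energy of the error.

Multigrid theory for non-inherited forms goes back to Bramble, Pasciak and Xu \cite{BPX}. Duan, Gao, Tan and Zhang \cite{Duan} treated the standard V-cycle with sufficiently many smoothing steps under full elliptic regularity. For nonconforming finite elements, Brenner \cite{Br99,Br04} needs only partial regularity, and \cite{BCGS} covers discontinuous Galerkin methods on graded triangulations of polygons through weighted regularity estimates. For HHO methods on simplicial hierarchies, \cite{DDKMR} analyses the standard V-cycle under full regularity and turns to the variable V-cycle otherwise.

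The closest work is that of Badia and Manyer \cite{BM}. They use the face spaces of Yemm \cite{Yemm} to build a V-cycle for HHO methods on agglomerated meshes with non-planar interfaces. Their main result \cite[Theorem 7]{BM} gives uniform contraction above a threshold on the number of smoothing steps, and a uniform condition number for the variable V-cycle. It assumes that the Poisson problem is $H^2$-regular, that every cell of every level is star-shaped with respect to a ball of comparable size, and that all levels are quasi-uniform. The first hypothesis excludes re-entrant corners and the third excludes the meshes used to resolve them. The second can be destroyed by one small overhang on the boundary of an agglomerate, and the experiments of \cite{BM} suggest that it is not needed. The subsequent paper \cite{BM2} also assumes star-shaped, quasi-uniform agglomerates. On a single level, HHO error estimates are known for cells that are connected by star-shaped sets \cite{DY,Yemm}.

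We keep the algorithm of \cite{BM} and remove these three hypotheses. The domain is any bounded polytope, and it enters the constants only through the density of its complement. Star-shapedness is replaced by the inequality $h_t|\partial t|\lesssim|t|$ between the diameter, perimeter and volume of a cell. Quasi-uniformity is required only locally, except on the coarsest mesh. We add one condition that \cite{BM} does not state: cell sizes grow geometrically under coarsening. For the hierarchies of \cite{BM} this holds as soon as each step reduces the number of cells by a fixed factor.

The proof has two ingredients. The first is a single-level analysis that applies Poincar\'e inequalities only on balls, never on cells, and takes traces only of polynomials and smooth functions. The second is a way of summing the coarse-grid defects over the levels. We represent the residual on each level by a potential in $H^1_0(\Omega)$. The difference of two consecutive potentials is controlled by the energy that the smoother dissipates on those two levels. By Hardy's inequality, used as in Davies \cite{Davies}, its contribution to the defects on finer levels decays geometrically.

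Our main result is Theorem~\ref{th:main}. Under the mesh conditions above, for both prolongations of \cite{BM} and its damped patch smoothers, the V-cycle $B_L$ with $m\geq1$ smoothing steps satisfies
\[
|a_L((\id-B_LA_L)\lambda,\lambda)|\leq C_*m^{-\alpha}\,a_L(B_LA_L\lambda,\lambda)
\]
for all $\lambda$, with $C_*$ and $\alpha>0$ independent of the mesh size and the number of levels. This bounds the spectrum of $B_LA_L$ from below for every $m$, and gives the contraction factor $C_*/(m^\alpha-C_*)$ when $m^\alpha>2C_*$. The cycle remains a uniform preconditioner if boundedly many levels fall below that threshold, which includes the variable V-cycle. The constants depend on the polynomial degree, and our rate in $m$ is slower than the rate $1/m$ that \cite{BM} obtains under its stronger hypotheses.

Theorem~\ref{th:threshold} shows that some threshold is necessary. For each $m$ there is a Cartesian hierarchy of the unit square, with a coarsening ratio depending on $m$ and on the damping, on which the condition number grows exponentially with the depth. The cause is the growth of iterated prolongations, whose importance for nonconforming elements is known from Oswald \cite{Oswald}. Divergent V-cycles for cell-centred schemes were recently constructed by Wong \cite{Wong}.

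\sect{sec:setting} states the hypotheses and recalls the discretisation, and \sect{sec:single} contains the estimates on one level. \sect{sec:method} recalls the algorithm, and \sect{sec:framework} reduces its convergence to a bound on a sum of defects. The prolongations are studied in \sect{sec:intergrid} and the smoothers in \sect{sec:smoother}. \sect{sec:convergence} proves Theorem~\ref{th:main}, and \sect{sec:threshold} gives the counterexample.

\section{Setting}\label{sec:setting}

The constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on the dimension $d$, the degree $k$, and the parameters $\theta$, $C_0$, $\gamma$, $\Gamma$, $N_{\rm c}$, $\omega$ introduced below. The $L^2(X)$ product and norm are $(\cdot,\cdot)_X$ and $\norm{X}{\cdot}$, with no subscript when $X=\Omega$. The mean of $v$ over $X$ is $\mean{X}{v}$, and $\Pk{l}$ denotes the polynomials of degree at most $l$ on $\mathbb R^d$.

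\subsection{Model problem}

By a polytope we mean the interior of a finite union of closed $d$-simplices, $d\in\{2,3\}$. On a polytope $\Omega$ we consider $-\Delta u=f$ with $u=0$ on $\partial\Omega$. There is $\theta>0$ such that
\begin{equation}\label{eq:density}
|B(x,R)\setminus\Omega|\geq\theta\,|B(x,R)|\qquad\forall x\in\partial\Omega,\ R>0 .
\end{equation}
Indeed, the complement of $\Omega$ in a large closed cube is a finite union of closed $d$-simplices, and $\Omega$ is bounded. We extend functions of $H^1_0(\Omega)$ by zero and write $d_\Omega\doteq\dist(\cdot,\partial\Omega)$.

\subsection{Mesh hierarchy}

Let $\T_0,\dots,\T_L$ be finite partitions of $\Omega$, up to null sets, into polytopes called cells. A cell need not be connected. For $\ell\geq1$ each cell of $\T_\ell$ lies in a cell of $\T_{\ell-1}$, its parent. We write $h_t\doteq\operatorname{diam}t$. The interior faces $\F_\ell^{\rm in}$ are the sets $\bar t\cap\bar t'$ with $t\neq t'$ in $\T_\ell$, and the boundary faces are the sets $\bar t\cap\partial\Omega$. Sets of zero $(d-1)$-dimensional measure are discarded. A face may be arbitrarily small and may have any number of planar pieces.

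\begin{assumption}[Mesh hierarchy]\label{ass:mesh}
There are $C_0\geq1$ and $1<\gamma\leq\Gamma$ with the following properties. For all $0\leq j\leq\ell\leq L$, all $t,t'\in\T_\ell$ and the cell $T\in\T_j$ containing $t$,
\begin{subequations}
\begin{gather}
h_t\,|\partial t|\leq C_0\,|t|,\label{eq:shape}\\
h_t\leq C_0\big(h_{t'}+\dist(t,t')\big),\qquad\text{and}\quad h_t\leq C_0h_{t'}\ \text{ if }\ell=0,\label{eq:grading}\\
C_0^{-1}\gamma^{\ell-j}\leq h_T/h_t\leq C_0\,\Gamma^{\ell-j}.\label{eq:growth}
\end{gather}
\end{subequations}
\end{assumption}

\begin{remark}[Comparison with \cite{BM}]
If $t$ is star-shaped with respect to $B(x_0,\varrho h_t)$, then $d|t|=\int_{\partial t}(x-x_0)\cdot\n\geq\varrho h_t|\partial t|$, so \eqref{eq:shape} holds. Cells with overhangs, holes, thin necks or several components can also satisfy \eqref{eq:shape}. The quasi-uniformity and the bounded coarsening ratio assumed in \cite{BM} give \eqref{eq:grading} and the upper bound in \eqref{eq:growth}. On such meshes $h_t^d\,\#\T_\ell\simeq|\Omega|$, so the lower bound holds if $\#\T_\ell\geq\gamma^d\,\#\T_{\ell-1}$ for all $\ell\geq 1$. Assumption~\ref{ass:mesh} also lets the sizes within $\T_\ell$ differ by a factor of order $(\Gamma/\gamma)^\ell$.
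\end{remark}

Fix a point $x_t$ in each cell. Let $\B_t\doteq B(x_t,h_t)\supset t$ and $K\B_t\doteq B(x_t,Kh_t)$. We call $t$ \emph{inner} if $4\B_t\subset\Omega$, and \emph{outer} otherwise. The local mesh size is described by the positive $1$-Lipschitz functions
\[
\eta_j(x)\doteq\min_{t\in\T_j}\big(h_t+\dist(x,t)\big)\quad(0\leq j\leq L),\qquad
\eta_j(x)\doteq\gamma^{-j}\max_{t\in\T_0}h_t\quad(j<0).
\]

\begin{lemma}[Sizes and neighbours]\label{lem:sizes}
Let Assumption~\ref{ass:mesh} hold and let $t\in\T_\ell$. Then $|t|\simeq h_t^d$, $|\partial t|\simeq h_t^{d-1}$, $\eta_\ell\simeq h_t$ on $\bar t$, and
\begin{equation}\label{eq:eta}
\gamma^{\ell-j}\eta_\ell\lesssim\eta_j\lesssim\Gamma^{\ell-j}\eta_\ell\quad\text{on }\Omega,\qquad\text{for all integers }j\leq\ell .
\end{equation}
Each cell has boundedly many children. For fixed $K\geq1$, the cells $t'\in\T_\ell$ with $K\B_{t'}\cap K\B_t\neq\emptyset$ satisfy $h_{t'}\simeq h_t$ and are bounded in number, with constants depending also on $K$.
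\end{lemma}

\begin{proof}
The isoperimetric inequality and \eqref{eq:shape} give $|t|^{(d-1)/d}\lesssim|\partial t|\lesssim|t|/h_t$. With $|t|\lesssim h_t^d$ this proves the first two relations. By \eqref{eq:grading}, $h_t/C_0\leq\eta_\ell\leq h_t$ on $\bar t$. Then \eqref{eq:eta} follows from \eqref{eq:growth} and, for $j<0$, from the quasi-uniformity of $\T_0$.

Suppose that $K\B_{t'}$ meets $K\B_t$. By symmetry we may assume $h_{t'}\leq h_t$, so that $\dist(t,t')\leq2Kh_t$. Let $n$ be the least integer with $\gamma^n\geq4KC_0^2$, and let $T\supset t$ and $T'\supset t'$ be cells of level $j\doteq\max(\ell-n,0)$. If $j>0$, then $\dist(T,T')\leq2KC_0\gamma^{-n}h_T\leq h_T/(2C_0)$, and \eqref{eq:grading} gives $h_T\leq2C_0h_{T'}$. The last inequality also holds if $j=0$. Hence $h_t\leq h_T\leq2C_0^2\Gamma^nh_{t'}$. Both counting statements now follow by comparing volumes.
\end{proof}

We use Lemma~\ref{lem:sizes} without mention when summing local estimates. The next lemma replaces the trace and Poincar\'e inequalities on cells. As in \cite{DE}, piecewise constant functions will be treated as functions of bounded variation. We write $|Dv|$ for the total variation measure of $v$.

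\begin{lemma}[Polytopal inequalities]\label{lem:polytopal}
Let Assumption~\ref{ass:mesh} hold. For $t\in\T_\ell$ and $p\in\Pk{k+1}$,
\begin{equation}\label{eq:poly}
\norm{\partial t}{p}\lesssim h_t^{-1/2}\norm{t}{p},\qquad \osc_{\B_t}p\lesssim h_t^{1-d/2}\norm{t}{\nabla p}.
\end{equation}
Let $v\in BV(\mathbb R^d)$ vanish outside $\Omega$. If $X,Y\subset K\B_t$ have measure $\gtrsim h_t^d$, with $K$ fixed, then
\begin{equation}\label{eq:means}
|\mean{X}{v}-\mean{Y}{v}|\lesssim h_t^{1-d}\,|Dv|(K\B_t).
\end{equation}
If $t$ is outer, then
\begin{equation}\label{eq:outer}
|\mean{t}{v}|\lesssim h_t^{1-d}\,|Dv|(5\B_t),\qquad
\norm{5\B_t}{z}\lesssim h_t\norm{5\B_t}{\nabla z}\quad\forall z\in H^1_0(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
We first prove the Remez-type inequality $\norm{L^\infty(\B_t)}{p}\lesssim h_t^{-d/2}\norm{t}{p}$. If it failed, scaling and compactness would give a polynomial $p\neq0$ and subsets $X_n$ of the unit ball with $|X_n|\geq c>0$ and $\norm{X_n}{p}\to0$. This is impossible, because for small $\epsilon>0$ the part of the unit ball where $|p|<\epsilon$ has measure less than $c/2$. Applying the inequality to $p$ and to $\nabla p$ gives \eqref{eq:poly}.

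The bound \eqref{eq:means} follows from the $L^1$ Poincar\'e inequality on the ball $K\B_t$. If $t$ is outer, then $4\B_t$ contains a point of $\partial\Omega$, so $Y\doteq5\B_t\setminus\Omega$ has measure $\gtrsim h_t^d$ by \eqref{eq:density}. Both $v$ and $z$ vanish on $Y$. Thus \eqref{eq:outer} follows from \eqref{eq:means} and from the $L^2$ Poincar\'e inequality on $5\B_t$.
\end{proof}

\subsection{Polynomial and face spaces}

Each face $F$ carries a finite-dimensional space $\PF(F)\subset L^2(F)$. Let $\n_F$ be the unit normal on $F$ pointing out of one fixed adjacent cell.

\begin{assumption}[Face spaces]\label{ass:faces}
For every face $F$ of every level, $\Pk{0}|_F+\nabla\Pk{k+1}|_F\cdot\n_F\subset\PF(F)$.
\end{assumption}

This is the hypothesis of \cite{BM}, and equality gives the spaces of \cite{Yemm}. We write $\PF(\partial t)$ for the product of these spaces over the faces of $t$, and $\pi$ for the face-wise $L^2$-projector onto them. The space $M_\ell$ consists of the functions on the skeleton of $\T_\ell$ that belong to $\PF(F)$ on each interior face and vanish on $\partial\Omega$. For $\mu\in M_\ell$, let $\bar\mu$ be the piecewise constant function equal to $\bar\mu_t\doteq\mean{\partial t}{\mu}$ on $t\in\T_\ell$ and to zero outside $\Omega$.

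\subsection{The HHO discretisation on each level}

For $\ul v=(v,\mu)\in\Pk{k+1}\times\PF(\partial t)$, the face residual is $r_t(\ul v)\doteq\mu-\pi v$. The reconstruction $\R_t\ul v\in\Pk{k+1}$ has the same mean as $v$ over $t$ and satisfies
\begin{equation}\label{eq:rec}
(\nabla\R_t\ul v,\nabla w)_t=(\nabla v,\nabla w)_t+(\mu-v,\nabla w\cdot\n)_{\partial t}\qquad\forall w\in\Pk{k+1},
\end{equation}
where $\n$ is the outward normal. The local form is
\[
\ul a_t(\ul u,\ul v)\doteq(\nabla\R_t\ul u,\nabla\R_t\ul v)_t+h_t^{-1}(r_t(\ul u),r_t(\ul v))_{\partial t}.
\]
Static condensation replaces the cell unknown by the minimiser $\U_t\mu$ of $v\mapsto\ul a_t((v,\mu),(v,\mu))$. With $\ul\U_t\mu\doteq(\U_t\mu,\mu)$, the condensed forms are
\[
a_t(\lambda,\mu)\doteq\ul a_t(\ul\U_t\lambda,\ul\U_t\mu),\qquad \ah(\lambda,\mu)\doteq\sum_{t\in\T_\ell}a_t(\lambda,\mu).
\]
Lemmas~\ref{lem:local} and \ref{lem:transfer} show that $\U_t$ is well defined and that $\ah$ is definite on $M_\ell$. The associated operator is $A_\ell:M_\ell\to M_\ell'$ and the energy norm is $\norm{\ah}{\cdot}$. The system to be solved has the operator $A_L$.

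\subsection{The skeletal norms}

We measure face functions, their residuals, and functions $y\in C_c^\infty(\Omega)$ by
\[
|\mu|_\ell^2\doteq\sum_{t\in\T_\ell}h_t^{-1}\norm{\partial t}{\mu}^2,\qquad
\rho_\ell(\lambda)\doteq\sup_{0\neq\mu\in M_\ell}\frac{\ah(\lambda,\mu)}{|\mu|_\ell},\qquad
[y]_\ell^2\doteq\sum_{t\in\T_\ell}h_t^{d+2}\norm{L^\infty(t)}{D^2y}^2 .
\]
All three scale like the energy norm. By Lemma~\ref{lem:sizes} and \eqref{eq:growth}, $[y]_{\ell-1}\simeq[y]_\ell$ and $\|\eta_\ell\Delta y\|\lesssim[y]_\ell$.

\section{Analysis of the HHO discretisation}\label{sec:single}

Assumptions~\ref{ass:mesh} and \ref{ass:faces} are in force from here on.

\subsection{Local stability}

\begin{lemma}[Local solver]\label{lem:local}
Let $t\in\T_\ell$ and let $\Theta_t$ be either $\U_t$ or $\R_t\ul\U_t$. For $\mu\in\PF(\partial t)$ and $p\in\Pk1$,
\begin{subequations}
\begin{gather}
a_t(\mu,\mu)\simeq h_t^{-1}\norm{\partial t}{\mu-\bar\mu_t}^2,\label{eq:energy}\\
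\norm{L^\infty(\B_t)}{\Theta_t\mu}\lesssim h_t^{(1-d)/2}\norm{\partial t}{\mu},\label{eq:theta}\\
\Theta_t\pi p=p,\qquad a_t(\pi p,\mu)=(\mu,\nabla p\cdot\n)_{\partial t}.\label{eq:linear}
\end{gather}
\end{subequations}
In particular $\norm{\ah}{\mu}\lesssim|\mu|_\ell$ on $M_\ell$.
\end{lemma}

\begin{proof}
Let $\ul v=(v,\mu)$. By Assumption~\ref{ass:faces}, the boundary term of \eqref{eq:rec} equals $(r_t(\ul v),\nabla w\cdot\n)_{\partial t}$. Taking $w=\R_t\ul v-v$ and using \eqref{eq:poly},
\begin{equation}\label{eq:Rv}
\norm{t}{\nabla(\R_t\ul v-v)}\lesssim h_t^{-1/2}\norm{\partial t}{r_t(\ul v)}.
\end{equation}
For $c\doteq v(x_t)$, \eqref{eq:poly} also gives $\norm{\partial t}{\pi v-c}\leq\norm{\partial t}{v-c}\lesssim h_t^{1/2}\norm{t}{\nabla v}$. Therefore
\begin{equation}\label{eq:coercive}
\norm{t}{\nabla v}^2+\norm{t}{\nabla\R_t\ul v}^2+h_t^{-1}\norm{\partial t}{\mu-c}^2\lesssim\ul a_t(\ul v,\ul v).
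\end{equation}
With $\mu=0$ this shows that the minimisation defining $\U_t$ has a unique solution. With $v=\U_t\mu$ it gives the lower bound in \eqref{eq:energy}. The upper bound follows from \eqref{eq:Rv} for the competitor $v=\bar\mu_t$.

For $v=\U_t\mu$ the right-hand side of \eqref{eq:coercive} is thus $\lesssim h_t^{-1}\norm{\partial t}{\mu}^2$. Since $|\partial t|\simeq h_t^{d-1}$, we get $|c|\lesssim h_t^{(1-d)/2}\norm{\partial t}{\mu}$. By \eqref{eq:poly}, the oscillations of $v$ and $\R_t\ul v$ on $\B_t$ obey the same bound. The two polynomials have the same mean over $t$, so \eqref{eq:theta} follows.

Finally, $r_t(p,\pi p)=0$, so $\R_t(p,\pi p)=p$ by \eqref{eq:Rv}. By \eqref{eq:rec} and $\Delta p=0$, we have $\ul a_t((p,\pi p),(v,\mu))=(\mu,\nabla p\cdot\n)_{\partial t}$ for all $(v,\mu)$. The case $\mu=0$ shows that $\U_t\pi p=p$, and the case $v=\U_t\mu$ completes \eqref{eq:linear}.
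\end{proof}

\subsection{Interpolation and consistency}

For $y\in C_c^\infty(\Omega)$ let $J_\ell y\doteq\pi y\in M_\ell$. Let $y_t\in\Pk1$ be the Taylor polynomial of $y$ at $x_t$, and put $\xi_t\doteq h_t^{1+d/2}\norm{L^\infty(\B_t)}{D^2y}$. Taylor's formula on $\B_t$ and Lemma~\ref{lem:sizes} give
\begin{equation}\label{eq:taylor}
h_t^{-1/2}\norm{\partial t}{y-y_t}+h_t^{1/2}\norm{\partial t}{\nabla(y-y_t)}+\norm{t}{\nabla(y-y_t)}\lesssim\xi_t,\qquad\sum_{t\in\T_\ell}\xi_t^2\lesssim[y]_\ell^2 .
\end{equation}

\begin{lemma}[Consistency]\label{lem:consistency}
For $y\in C_c^\infty(\Omega)$ and $\mu\in M_\ell$,
\begin{subequations}
\begin{align}
|\ah(J_\ell y,\mu)+(\Delta y,\bar\mu)|&\lesssim[y]_\ell\,\norm{\ah}{\mu},\label{eq:cons1}\\
\big|\norm{\ah}{J_\ell y}^2-\|\nabla y\|^2\big|&\lesssim[y]_\ell^2.\label{eq:cons2}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
On $\partial t$ write $J_\ell y=\pi y_t+\pi(y-y_t)$. The second term has local energy $O(\xi_t^2)$ by \eqref{eq:energy} and \eqref{eq:taylor}. By \eqref{eq:linear} and $\int_{\partial t}\n=0$,
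\begin{align*}
a_t(J_\ell y,\mu)&=(\mu-\bar\mu_t,\nabla y_t\cdot\n)_{\partial t}+O\big(\xi_t\,a_t(\mu,\mu)^{1/2}\big)\\
&=(\mu,\nabla y\cdot\n)_{\partial t}-(\bar\mu_t,\Delta y)_t+O\big(\xi_t\,a_t(\mu,\mu)^{1/2}\big).
\end{align*}
In the second line we replaced $\nabla y_t$ by $\nabla y$, using \eqref{eq:energy} and \eqref{eq:taylor} again. The face terms cancel in the sum over $t$, which proves \eqref{eq:cons1}.

Since $\nabla y_t\cdot\n\in\PF(\partial t)$, \eqref{eq:linear} gives
\[
a_t(\pi y_t,\pi y_t)=\norm{t}{\nabla y_t}^2,\qquad a_t(\pi y_t,\pi(y-y_t))=(y-y_t,\nabla y_t\cdot\n)_{\partial t}=(\nabla(y-y_t),\nabla y_t)_t .
\]
Hence $a_t(J_\ell y,J_\ell y)=\norm{t}{\nabla y}^2-\norm{t}{\nabla(y-y_t)}^2+O(\xi_t^2)$, and \eqref{eq:cons2} follows.
\end{proof}

\subsection{Quasi-interpolation and lifting}

Comparison with a conforming space is a standard tool for nonconforming multigrid \cite{Br99}. Here the conforming space is $H^1_0(\Omega)$ itself. Choose an adjacent cell $t_F$ for each $F\in\F_\ell^{\rm in}$, and define $Q_\ell:L^2(\Omega)\to M_\ell$ by $(Q_\ell v)|_F\doteq\mean{t_F}{v}$.

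For the opposite direction take $\chi_t\in C_c^\infty(2\B_t)$ with $0\leq\chi_t\leq1$, $\chi_t=1$ on $\B_t$ and $|D^i\chi_t|\lesssim h_t^{-i}$ for $i\leq2$. The functions $\varphi_t\doteq\chi_t/\sum_{s\in\T_\ell}\chi_s$ sum to one on $\Omega$. By Lemma~\ref{lem:sizes} they satisfy $|D^i\varphi_t|\lesssim h_t^{-i}$ there for $i\leq2$. If $t$ is inner, then $\varphi_t\in C_c^\infty(\Omega)$. We set
\[
E_\ell\mu\doteq\sum_{t\in\T_\ell\text{ inner}}\bar\mu_t\,\varphi_t\in H^1_0(\Omega).
\]

\begin{lemma}[Quasi-interpolation and lifting]\label{lem:transfer}
For $v\in H^1_0(\Omega)$ and $\mu\in M_\ell$,
\begin{subequations}
\begin{gather}
|Q_\ell v|_\ell\lesssim\|v/\eta_\ell\|,\label{eq:Q0}\\
\norm{\ah}{Q_\ell v}^2\lesssim\sum_{t\in\T_\ell}h_t^{-1}\norm{\partial t}{Q_\ell v-\mean{t}{v}}^2\lesssim\|\nabla v\|^2,\label{eq:Q1}\\
\|\nabla E_\ell\mu\|+\|(E_\ell\mu-\bar\mu)/\eta_\ell\|+|\mu-Q_\ell E_\ell\mu|_\ell\lesssim\norm{\ah}{\mu}.\label{eq:E}
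\end{gather}
\end{subequations}
In particular $\ah$ is definite.
\end{lemma}

\begin{proof}
Fix $K\lesssim1$ such that $5\B_s\subset K\B_t$ whenever $s,t\in\T_\ell$ and $2\B_s$ meets $2\B_t$. We have $|Q_\ell v|_\ell^2\lesssim\sum_th_t^{d-2}|\mean{t}{v}|^2$, which gives \eqref{eq:Q0}. The first inequality of \eqref{eq:Q1} follows from \eqref{eq:energy}. For the second, \eqref{eq:means} on interior faces and \eqref{eq:outer} on boundary faces give
\[
|Q_\ell v-\mean{t}{v}|\lesssim h_t^{1-d}\,|Dv|(K\B_t)\lesssim h_t^{1-d/2}\norm{K\B_t}{\nabla v}\quad\text{on }\partial t .
\]
We square this, integrate over $\partial t$ and sum.

To prove \eqref{eq:E}, let $e_t^2$ be the sum of $a_s(\mu,\mu)$ over the cells $s\in\T_\ell$ meeting $K\B_t$, so that $\sum_te_t^2\lesssim\norm{\ah}{\mu}^2$. The jump of $\bar\mu$ across a face between $s$ and $s'$ is at most $|\mu-\bar\mu_s|+|\mu-\bar\mu_{s'}|$ in modulus. Across a boundary face of $s$ its modulus is $|\mu-\bar\mu_s|$. Thus, by \eqref{eq:energy},
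\[
|D\bar\mu|(K\B_t)\leq\sum_{s\cap K\B_t\neq\emptyset}|\partial s|^{1/2}\norm{\partial s}{\mu-\bar\mu_s}\lesssim h_t^{d/2}e_t .
\]
Put $c_s\doteq\bar\mu_s$ for inner $s$ and $c_s\doteq0$ for outer $s$. If $2\B_s$ meets $t$, then \eqref{eq:means} and \eqref{eq:outer} applied to $\bar\mu$ give $|c_s-\bar\mu_t|\lesssim h_t^{1-d/2}e_t$. Since $E_\ell\mu-\bar\mu_t=\sum_s(c_s-\bar\mu_t)\varphi_s$,
\[
|E_\ell\mu-\bar\mu_t|+h_t|\nabla E_\ell\mu|\lesssim h_t^{1-d/2}e_t\quad\text{on }t .
\]
This bounds the first two terms of \eqref{eq:E}. For the third, put $v=E_\ell\mu$ and split
\[
\mu-Q_\ell v=(\mu-\bar\mu_t)+\mean{t}{\bar\mu-v}+(\mean{t}{v}-Q_\ell v)\quad\text{on }\partial t .
\]
The three parts are controlled by \eqref{eq:energy}, by the bounds just proved, and by \eqref{eq:Q1}.
\end{proof}

\subsection{Approximation without elliptic regularity}

Lemma~\ref{lem:consistency} applies to smooth functions with compact support. The distance of $z\in H^1_0(\Omega)$ from such functions, at the scale of level $\ell$, is measured by the seminorm
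\[
\Phi_\ell(z)\doteq\inf_{y\in C_c^\infty(\Omega)}\big(\|\nabla(z-y)\|+[y]_\ell\big).
\]
To estimate it we use Hardy's inequality
\begin{equation}\label{eq:hardy}
\|v/d_\Omega\|\leq c_H\|\nabla v\|\qquad\forall v\in H^1_0(\Omega),
\end{equation}
where $c_H\geq1$ depends only on $d$ and $\theta$. We recall the argument, which is that of the pointwise Hardy inequality \cite{Hajlasz}. Let $v\in C_c^\infty(\Omega)$, $x\in\Omega$ and $B\doteq B(x,2d_\Omega(x))$. By \eqref{eq:density}, $v$ vanishes on a fixed fraction of $B$. The potential estimate \cite[Lemma 7.16]{GT} then gives $|v(x)|\lesssim\int_B|x-x'|^{1-d}|\nabla v(x')|\,dx'$. This is at most a constant times $d_\Omega(x)$ times the maximal function of $|\nabla v|$ at $x$, and the maximal theorem yields \eqref{eq:hardy}. We fix
\[
\beta\doteq1/(4c_H).
\]
The first bound below adapts the weighted estimate of Davies \cite{Davies} to a layer of variable width.

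\begin{lemma}[Boundary layer and interior bounds]\label{lem:layer}
Let $\eta$ be positive and $1$-Lipschitz on $\bar\Omega$, and let $z\in H^1_0(\Omega)$ satisfy $\Delta z\in L^2(\Omega)$. With $G\doteq\|\nabla z\|+\|\eta\Delta z\|$,
\begin{equation}\label{eq:layer}
\norm{\{d_\Omega\leq\epsilon\eta\}}{\nabla z}\lesssim\epsilon^\beta G\quad\forall\epsilon>0,\qquad\|\min(\eta,d_\Omega)\,D^2z\|\lesssim G .
\end{equation}
\end{lemma}

\begin{proof}
For the first bound we may assume $\epsilon<1$. The weight $\psi\doteq\max\{\epsilon,\min(1,d_\Omega/\eta)\}^{-\beta}$ is Lipschitz. It equals $1$ where $d_\Omega\geq\eta$ and $\epsilon^{-\beta}$ where $d_\Omega\leq\epsilon\eta$. Where $d_\Omega<\eta$ it satisfies $\psi d_\Omega\leq\eta$ and
\[
|\nabla\psi|\leq\beta\psi\,(1/d_\Omega+1/\eta)\leq2\beta\psi/d_\Omega .
\]
Put $X\doteq\|\nabla(\psi z)\|$. Applying \eqref{eq:hardy} to $\psi z$,
\begin{align*}
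X^2&=(\nabla z,\nabla(\psi^2z))+\|z\nabla\psi\|^2=\|\nabla z\|^2-(\Delta z,(\psi^2-1)z)+\|z\nabla\psi\|^2\\
&\leq\|\nabla z\|^2+\|\eta\Delta z\|\,\|\psi z/d_\Omega\|+4\beta^2\|\psi z/d_\Omega\|^2\leq\|\nabla z\|^2+c_H\|\eta\Delta z\|X+\tfrac14X^2 .
\end{align*}
Hence $X\lesssim G$. The first bound follows, since $\nabla(\psi z)=\epsilon^{-\beta}\nabla z$ almost everywhere on $\{d_\Omega\leq\epsilon\eta\}$.

Let $b\doteq\min(\eta,d_\Omega)$. For $x\in\Omega$, the interior $H^2$ estimate for the Laplacian reads
\[
b(x)^2\norm{B(x,b(x)/4)}{D^2z}^2\lesssim b(x)^2\norm{B(x,b(x)/2)}{\Delta z}^2+\norm{B(x,b(x)/2)}{\nabla z}^2 .
\]
Since $b$ is $1$-Lipschitz, it is comparable to $b(x)$ on these balls. Multiplying by $b(x)^{-d}$, integrating over $x\in\Omega$ and using Fubini's theorem gives the second bound.
\end{proof}

\begin{lemma}[Geometric decay across levels]\label{lem:decay}
Let $0\leq\ell\leq L$ and let $j\leq\ell$ be an integer, possibly negative. For $z\in H^1_0(\Omega)$ with $\Delta z\in L^2(\Omega)$,
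\begin{equation}\label{eq:decay}
\Phi_\ell(z)\lesssim\gamma^{-\beta(\ell-j)/2}\big(\|\nabla z\|+\|\eta_j\Delta z\|\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth approximant.} For inner $t\in\T_\ell$, choose $p_t\in\Pk1$ so that $z-p_t$ and its gradient have zero mean on $3\B_t$. For outer $t$, put $p_t\doteq0$. Let
\[
y\doteq\sum_{t\in\T_\ell}\varphi_tp_t\in C_c^\infty(\Omega),\qquad e_t\doteq h_t^{-1}\norm{3\B_t}{z-p_t}+\norm{3\B_t}{\nabla(z-p_t)}.
\]
From $z-y=\sum_t\varphi_t(z-p_t)$ we get $\|\nabla(z-y)\|^2\lesssim\sum_te_t^2$. If $x\in t\cap2\B_s$, the ball $B(x,\min(h_s,h_t))$ lies in $3\B_s\cap3\B_t$. An inverse inequality on this ball gives
\[
|(p_s-p_t)(x)|+h_t|\nabla(p_s-p_t)|\lesssim h_t^{1-d/2}(e_s+e_t).
\]
On $t$ we have $D^2y=\sum_sD^2(\varphi_s(p_s-p_t))$, so $h_t^{1+d/2}\norm{L^\infty(t)}{D^2y}\lesssim\sum_{s:\,2\B_s\cap t\neq\emptyset}e_s$. Altogether $\Phi_\ell(z)^2\lesssim\sum_te_t^2$. The Poincar\'e inequality on $3\B_t$ and \eqref{eq:outer} give
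\begin{equation}\label{eq:et}
e_t\lesssim\norm{5\B_t}{\nabla z}\ \text{ for all }t,\qquad e_t\lesssim h_t\norm{3\B_t}{D^2z}\ \text{ for inner }t .
\end{equation}

\emph{Step 2: summation.} Put $\tau\doteq\gamma^{j-\ell}\leq1$ and $\eta\doteq\eta_j$, and let $G$ be as in Lemma~\ref{lem:layer}. We have $\eta\simeq\eta(x_t)$ on $5\B_t\cap\Omega$. This is trivial for $j<0$. For $j\geq0$ it follows from Lemma~\ref{lem:sizes}, because $5\B_t\subset6\B_T$ for the cell $T\in\T_j$ containing $t$. By \eqref{eq:eta}, $h_t\lesssim\tau\eta$ on the same set.

If $t$ is outer or $d_\Omega(x_t)\leq\tau^{1/2}\eta(x_t)$, then $d_\Omega\lesssim\tau^{1/2}\eta$ on $5\B_t\cap\Omega$. By the first bounds of \eqref{eq:et} and \eqref{eq:layer}, these cells contribute $O(\tau^\beta G^2)$ to $\sum_te_t^2$.

Every other cell is inner and satisfies $d_\Omega\geq d_\Omega(x_t)/4\gtrsim\tau^{1/2}\eta$ on $3\B_t$. Hence $h_t\lesssim\tau^{1/2}\min(\eta,d_\Omega)$ there. By the second bounds of \eqref{eq:et} and \eqref{eq:layer}, these cells contribute $O(\tau G^2)$. Since $\tau\leq\tau^\beta$, we conclude that $\Phi_\ell(z)^2\lesssim\tau^\beta G^2$.
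\end{proof}

\section{The multigrid method}\label{sec:method}

The algorithm is that of \cite[Section 4]{BM}. We describe it by its error operators, which do not depend on a choice of inner product on $M_\ell$.

\subsection{The V-cycle}

Let $I_\ell:M_{\ell-1}\to M_\ell$ be the prolongation, and define $P_{\ell-1}:M_\ell\to M_{\ell-1}$ by
\begin{equation}\label{eq:P}
\aH(P_{\ell-1}\lambda,\mu)=\ah(\lambda,I_\ell\mu)\qquad\forall\mu\in M_{\ell-1}.
\end{equation}
Let $S_\ell$ be the error operator of one smoothing step. The cycle $B_\ell:M_\ell'\to M_\ell$ solves exactly on level $0$. On level $\ell\geq1$ it smooths $m_\ell\geq1$ times, restricts the residual by the transpose of $I_\ell$, applies $B_{\ell-1}$, adds the prolongated correction and smooths $m_\ell$ times again. Thus $B_0A_0=\id$ and
\begin{equation}\label{eq:vcycle}
\id-B_\ell A_\ell=S_\ell^{m_\ell}\,(\id-I_\ell B_{\ell-1}A_{\ell-1}P_{\ell-1})\,S_\ell^{m_\ell}.
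\end{equation}
The standard V-cycle has $m_\ell=m$ for all $\ell$. In a variable V-cycle, $m_{\ell-1}\geq\varkappa\,m_\ell$ for a fixed $\varkappa>1$.

\subsection{Intergrid transfer}

Fix one of the two choices of $\Theta_T$ in Lemma~\ref{lem:local}. Let $F\in\F_\ell^{\rm in}$, and let $T$ and $T'$ be the parents, possibly equal, of its two adjacent cells. Then
\begin{equation}\label{eq:prolongation}
(I_\ell\mu)|_F\doteq\frac{|T|\,\pi(\Theta_T\mu)|_F+|T'|\,\pi(\Theta_{T'}\mu)|_F}{|T|+|T'|}.
\end{equation}
The choices $\Theta_T=\U_T$ and $\Theta_T=\R_T\ul\U_T$ give the operators $I_\ell^U$ and $I_\ell^R$ of \cite{BM}.

\subsection{Smoothers}

A patch is a set $\F_r\subset\F_\ell^{\rm in}$ of faces. Let $\Pi_r$ be the $\ah$-orthogonal projector onto the functions of $M_\ell$ supported on $\F_r$. The damped additive Schwarz smoother has the $\ah$-self-adjoint error operator
\[
S_\ell\doteq\id-\omega D_\ell,\qquad D_\ell\doteq\sum_r\Pi_r .
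\]

\begin{assumption}[Patch families]\label{ass:patches}
On each level the patches cover $\F_\ell^{\rm in}$. They can be given at most $N_{\rm c}$ colours so that no cell has faces in two distinct patches of one colour. The damping satisfies $0<\omega<2/N_{\rm c}$.
\end{assumption}

These are the conditions imposed in \cite{BM} on the face-, edge- and vertex-star smoothers. For face-star patches, which consist of one face each, Lemma~\ref{lem:sizes} provides a colouring with $N_{\rm c}$ independent of $\ell$.

\section{Convergence framework}\label{sec:framework}

We follow an error down the hierarchy. Fix levels $\ell_0<\ell_1$ and $\lambda\in M_{\ell_1}$. Define
\begin{equation}\label{eq:descent}
u_{\ell_1}\doteq\lambda,\qquad w_\ell\doteq S_\ell^{m_\ell}u_\ell,\quad u_{\ell-1}\doteq P_{\ell-1}w_\ell\quad(\ell_0<\ell\leq\ell_1),\qquad w_{\ell_0}\doteq0 .
\end{equation}
The energy dissipated on level $\ell$ and its total are
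\[
\sigma_\ell^2\doteq\norm{\ah}{u_\ell}^2-\norm{\ah}{w_\ell}^2,\qquad\Lambda_{\ell_0,\ell_1}(\lambda)\doteq\sum_{\ell=\ell_0}^{\ell_1}\sigma_\ell^2 .
\]
Lemma~\ref{lem:smoother} shows that each $\sigma_\ell^2$ is nonnegative. The next identities unroll the recursion, as in the additive theory of \cite{Br04}.

\begin{lemma}[Energy balance]\label{lem:balance}
With the notation \eqref{eq:descent},
\begin{subequations}
\begin{align}
a_{\ell_1}(B_{\ell_1}A_{\ell_1}\lambda,\lambda)&=\sum_{\ell=\ell_0+1}^{\ell_1}\sigma_\ell^2+a_{\ell_0}(B_{\ell_0}A_{\ell_0}u_{\ell_0},u_{\ell_0}),\label{eq:unroll}\\
\norm{a_{\ell_1}}{\lambda}^2-\Lambda_{\ell_0,\ell_1}(\lambda)&=\sum_{\ell=\ell_0+1}^{\ell_1}\big(\norm{\ah}{w_\ell}^2-\norm{\aH}{P_{\ell-1}w_\ell}^2\big).\label{eq:defects}
\end{align}
\end{subequations}
In particular $a_L(B_LA_L\lambda,\lambda)=\Lambda_{0,L}(\lambda)$.
\end{lemma}

\begin{proof}
By \eqref{eq:vcycle} and \eqref{eq:P}, $\ah(B_\ell A_\ell u_\ell,u_\ell)=\sigma_\ell^2+\aH(B_{\ell-1}A_{\ell-1}u_{\ell-1},u_{\ell-1})$ for $\ell>\ell_0$. Iterating gives \eqref{eq:unroll}. The identity \eqref{eq:defects} regroups the terms of $\Lambda_{\ell_0,\ell_1}(\lambda)$.
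\end{proof}

We call the summands of \eqref{eq:defects} the defects. They can have either sign, and the aim is to bound their sum by a small multiple of $\Lambda_{\ell_0,\ell_1}(\lambda)$. As in \cite{BM}, we use a residual as the datum of a continuous problem. For $w\in M_\ell$, its \emph{potential} $Z_\ell w\in H^1_0(\Omega)$ is defined by
\begin{equation}\label{eq:Z}
(\nabla Z_\ell w,\nabla v)=\ah(w,Q_\ell v)\qquad\forall v\in H^1_0(\Omega).
\end{equation}
By \eqref{eq:Q0} the right-hand side is $O(\rho_\ell(w)\|v/\eta_\ell\|)$. Hence $\Delta Z_\ell w\in L^2(\Omega)$ and
\begin{equation}\label{eq:Zbound}
\|\eta_\ell\,\Delta Z_\ell w\|\lesssim\rho_\ell(w).
\end{equation}
In \sect{sec:convergence} we bound each defect by $\rho_\ell(w_\ell)^2+\Phi_\ell(Z_\ell w_\ell)^2$ and sum these quantities over the levels.

\section{Analysis of the intergrid transfer operators}\label{sec:intergrid}

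All the bounds on $I_\ell$ come from one local estimate.

\begin{lemma}[Local reproduction]\label{lem:reproduction}
Let $\lambda\in M_\ell$ and $\mu\in M_{\ell-1}$, and let $p_T\in\Pk1$ for each $T\in\T_{\ell-1}$. Then
\[
|\lambda-I_\ell\mu|_\ell^2\lesssim\sum_{T\in\T_{\ell-1}}h_T^{-1}\Big(\norm{\partial T}{\mu-\pi p_T}^2+\sum_{t\in\T_\ell,\ t\subset T}\norm{\partial t}{\lambda-\pi p_T}^2\Big),
\]
where $\pi$ is the projector of level $\ell-1$ in the first term and of level $\ell$ in the second.
\end{lemma}

\begin{proof}
Both $\lambda$ and $I_\ell\mu$ vanish on $\partial\Omega$. On an interior fine face, \eqref{eq:prolongation} and \eqref{eq:linear} show that $\lambda-I_\ell\mu$ is a convex combination of the functions
\[
(\lambda-\pi p_T)-\pi\,\Theta_T(\mu-\pi p_T),
\]
where $T$ runs over the parents of the two adjacent cells. For a child $t$ of $T$ we have $|\partial t|\lesssim h_T^{d-1}$, so \eqref{eq:theta} gives $\norm{\partial t}{\Theta_T(\mu-\pi p_T)}\lesssim\norm{\partial T}{\mu-\pi p_T}$. We sum over the boundedly many children of each $T$.
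\end{proof}

\begin{corollary}[The two prolongations]\label{cor:prolongation}
There is $C_I$ with $1\leq C_I\lesssim1$ such that, for $v\in H^1_0(\Omega)$, $y\in C_c^\infty(\Omega)$ and $\mu\in M_{\ell-1}$,
\begin{subequations}
\begin{align}
|Q_\ell v-I_\ell Q_{\ell-1}v|_\ell&\lesssim\|\nabla v\|,\label{eq:IQ}\\
|J_\ell y-I_\ell J_{\ell-1}y|_\ell&\lesssim[y]_\ell,\label{eq:IJ}\\
|I_\ell\mu-Q_\ell E_{\ell-1}\mu|_\ell&\lesssim\norm{\aH}{\mu},\label{eq:IE}\\
\norm{\ah}{I_\ell\mu}&\leq C_I\norm{\aH}{\mu}.\label{eq:Istable}
\end{align}
\end{subequations}
\end{corollary}

\begin{proof}
For \eqref{eq:IQ} take $p_T=\mean{T}{v}$ in Lemma~\ref{lem:reproduction}. Then use \eqref{eq:Q1} on both levels, together with the bound $|\mean{t}{v}-\mean{T}{v}|\lesssim h_T^{1-d/2}\norm{\B_T}{\nabla v}$ from \eqref{eq:means}. For \eqref{eq:IJ} take $p_T=y_T$. Since $|y-y_T|\lesssim h_T^{1-d/2}\xi_T$ on $\B_T$, the cell $T$ contributes $O(\xi_T^2)$, and \eqref{eq:taylor} applies.

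The choice $\lambda=0$, $p_T=0$ gives $|I_\ell\mu|_\ell\lesssim|\mu|_{\ell-1}$ for all $\mu\in M_{\ell-1}$. With $v=E_{\ell-1}\mu$ we obtain
\[
|I_\ell\mu-Q_\ell v|_\ell\lesssim|\mu-Q_{\ell-1}v|_{\ell-1}+|I_\ell Q_{\ell-1}v-Q_\ell v|_\ell,
\]
so \eqref{eq:IE} follows from \eqref{eq:E} and \eqref{eq:IQ}. Finally, $\norm{\ah}{I_\ell\mu}\lesssim|I_\ell\mu-Q_\ell v|_\ell+\norm{\ah}{Q_\ell v}$, and \eqref{eq:IE}, \eqref{eq:Q1} and \eqref{eq:E} give \eqref{eq:Istable}.
\end{proof}

\section{Analysis of the smoother}\label{sec:smoother}

The following bounds are the usual ones for an additive Schwarz smoother, written in terms of the dissipated energy.

\begin{lemma}[Smoothing]\label{lem:smoother}
Let Assumption~\ref{ass:patches} hold. Let $u\in M_\ell$, $m\geq1$ and $w\doteq S_\ell^mu$. Then $\sigma^2\doteq\norm{\ah}{u}^2-\norm{\ah}{w}^2$ is nonnegative, and its square root $\sigma$ satisfies
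\begin{equation}\label{eq:smoothing}
\rho_\ell(w)\lesssim m^{-1/2}\sigma,\qquad\norm{\ah}{u-w}\lesssim\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Assign each interior face to one patch containing it. This splits $\mu\in M_\ell$ as $\sum_r\mu_r$, with $\sum_r\norm{\ah}{\mu_r}^2\lesssim\sum_r|\mu_r|_\ell^2=|\mu|_\ell^2$. Hence
\[
\ah(w,\mu)=\sum_r\ah(\Pi_rw,\mu_r)\lesssim\ah(D_\ell w,w)^{1/2}\,|\mu|_\ell,
\]
that is, $\rho_\ell(w)^2\lesssim\ah((\id-S_\ell)w,w)$.

The projectors of one colour have mutually orthogonal ranges, so $0\leq D_\ell\leq N_{\rm c}$. Every eigenvalue $s$ of $S_\ell$ therefore lies in $[c-1,1]$, where $c\doteq\min(1,2-\omega N_{\rm c})>0$. For such $s$,
\[
1-s^{2m}=(1-s^2)\sum_{i=0}^{m-1}s^{2i}\geq c\,m\,(1-s)s^{2m},\qquad(1-s^m)^2=\frac{1-s^m}{1+s^m}\,(1-s^{2m})\leq\frac2c\,(1-s^{2m}).
\]
Expanding $u$ in an $\ah$-orthonormal eigenbasis of $S_\ell$ gives \eqref{eq:smoothing}.
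\end{proof}

\section{Convergence}\label{sec:convergence}

\subsection{The defect between two levels}

The next bound contains no factor $\norm{\ah}{w}$. This is what allows it to be summed over the levels.

\begin{lemma}[Two-level defect]\label{lem:defect}
For $\ell\geq1$ and $w\in M_\ell$,
\begin{equation}\label{eq:defect}
\big|\norm{\ah}{w}^2-\norm{\aH}{P_{\ell-1}w}^2\big|\lesssim\rho_\ell(w)^2+\Phi_\ell(Z_\ell w)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $u\doteq P_{\ell-1}w$ and $z\doteq Z_\ell w$. Take $y\in C_c^\infty(\Omega)$ and set $e\doteq\rho_\ell(w)+\|\nabla(z-y)\|+[y]_\ell$.

\emph{Step 1: $w$ and $u$ are close to the interpolants of $y$.} Let $i\in\{\ell-1,\ell\}$, let $\mu\in M_i$ satisfy $\norm{a_i}{\mu}=1$, and put $v\doteq E_i\mu$. By \eqref{eq:cons1}, \eqref{eq:E} and \eqref{eq:Z},
\[
a_i(J_iy,\mu)=-(\Delta y,\bar\mu)+O(e)=(\nabla y,\nabla v)+O(e)=(\nabla z,\nabla v)+O(e)=\ah(w,Q_\ell v)+O(e).
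\]
For $i=\ell$, \eqref{eq:E} gives $\ah(w,Q_\ell v)=\ah(w,\mu)+O(\rho_\ell(w))$. For $i=\ell-1$, \eqref{eq:IE} and \eqref{eq:P} give $\ah(w,Q_\ell v)=\aH(u,\mu)+O(\rho_\ell(w))$. Taking the supremum over $\mu$,
\begin{equation}\label{eq:close}
\norm{\ah}{w-J_\ell y}+\norm{\aH}{u-J_{\ell-1}y}\lesssim e .
\end{equation}

\emph{Step 2: comparison of the energies.} Expanding the squares of the two norms in \eqref{eq:close} and using \eqref{eq:P},
\begin{align*}
\norm{\ah}{w}^2-\norm{\aH}{u}^2={}&2\,\ah(w,J_\ell y-I_\ell J_{\ell-1}y)-\big(\norm{\ah}{J_\ell y}^2-\norm{\aH}{J_{\ell-1}y}^2\big)\\
&+\big(\norm{\ah}{w-J_\ell y}^2-\norm{\aH}{u-J_{\ell-1}y}^2\big).
\end{align*}
The first term is $O(e^2)$ by \eqref{eq:IJ}, the second by \eqref{eq:cons2} on both levels, and the third by \eqref{eq:close}. Taking the infimum over $y$ proves \eqref{eq:defect}.
\end{proof}

\subsection{Summation over the levels}

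Set
\begin{equation}\label{eq:alpha}
\alpha\doteq\frac{\beta\log\gamma}{2\log\Gamma}=\frac{\log\gamma}{8c_H\log\Gamma}\in(0,1/8].
\end{equation}

\begin{theorem}[Sum of the defects]\label{th:sum}
Let Assumptions~\ref{ass:mesh}--\ref{ass:patches} hold. There is $C_*\lesssim1$ such that, for all $0\leq\ell_0<\ell_1\leq L$ and $\lambda\in M_{\ell_1}$,
\begin{equation}\label{eq:sum}
\big|\norm{a_{\ell_1}}{\lambda}^2-\Lambda_{\ell_0,\ell_1}(\lambda)\big|\leq C_*m^{-\alpha}\,\Lambda_{\ell_0,\ell_1}(\lambda),\qquad m\doteq\min_{\ell_0<\ell\leq\ell_1}m_\ell .
\end{equation}
\end{theorem}

\begin{proof}
Write $\Lambda\doteq\Lambda_{\ell_0,\ell_1}(\lambda)$ and $z_\ell\doteq Z_\ell w_\ell$. For $\ell_0\leq\ell\leq\ell_1$,
\begin{equation}\label{eq:levels}
\rho_\ell(w_\ell)\lesssim m^{-1/2}\sigma_\ell,\qquad\norm{\ah}{u_\ell-w_\ell}\lesssim\sigma_\ell .
\end{equation}
This is Lemma~\ref{lem:smoother} for $\ell>\ell_0$, and it is trivial for $\ell=\ell_0$ because $w_{\ell_0}=0$. By \eqref{eq:defects} and \eqref{eq:defect},
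\begin{equation}\label{eq:reduction}
\big|\norm{a_{\ell_1}}{\lambda}^2-\Lambda\big|\lesssim m^{-1}\Lambda+\sum_{\ell=\ell_0+1}^{\ell_1}\Phi_\ell(z_\ell)^2 .
\end{equation}

\emph{Step 1: increments of the potentials.} For $\ell_0<i\leq\ell_1$ let $\zeta_i\doteq z_i-z_{i-1}$. By \eqref{eq:Z}, \eqref{eq:P} and $u_{i-1}=P_{i-1}w_i$,
\[
(\nabla\zeta_i,\nabla v)=a_i(w_i,Q_iv-I_iQ_{i-1}v)+a_{i-1}(u_{i-1}-w_{i-1},Q_{i-1}v)\qquad\forall v\in H^1_0(\Omega).
\]
We bound the first term by \eqref{eq:IQ} and the second by \eqref{eq:Q1}. For $\Delta\zeta_i$ we apply \eqref{eq:Zbound} to $z_i$ and $z_{i-1}$ separately, and use $\eta_i\simeq\eta_{i-1}$. With \eqref{eq:levels} this gives
\begin{equation}\label{eq:increments}
\|\nabla\zeta_i\|\lesssim\sigma_i+\sigma_{i-1},\qquad\|\eta_i\Delta\zeta_i\|\lesssim m^{-1/2}(\sigma_i+\sigma_{i-1}).
\end{equation}

\emph{Step 2: a shift of level.} Let $n\geq0$ be the largest integer with $\Gamma^n\leq m^{1/2}$. By \eqref{eq:eta} and \eqref{eq:increments},
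\[
\|\nabla\zeta_i\|+\|\eta_{i-n}\Delta\zeta_i\|\lesssim\sigma_i+\sigma_{i-1}.
\]
Lemma~\ref{lem:decay} with $j=i-n$ therefore yields
\[
\Phi_\ell(\zeta_i)\lesssim\gamma^{-\beta n/2}\,\gamma^{-\beta(\ell-i)/2}\,(\sigma_i+\sigma_{i-1})\qquad\text{for }\ell\geq i .
\]

\emph{Step 3: conclusion.} Since $z_{\ell_0}=0$, we have $z_\ell=\sum_{i=\ell_0+1}^{\ell}\zeta_i$. The triangle inequality for $\Phi_\ell$ and Young's inequality for sequences give
\[
\sum_{\ell=\ell_0+1}^{\ell_1}\Phi_\ell(z_\ell)^2\lesssim\gamma^{-\beta n}\sum_{\ell=\ell_0+1}^{\ell_1}\Big(\sum_{i=\ell_0+1}^{\ell}\gamma^{-\beta(\ell-i)/2}(\sigma_i+\sigma_{i-1})\Big)^2\lesssim\gamma^{-\beta n}\Lambda .
\]
Finally, $\Gamma^{n+1}>m^{1/2}$ implies $\gamma^{-\beta n}\leq\gamma^\beta m^{-\alpha}$. Inserting this in \eqref{eq:reduction} proves \eqref{eq:sum}.
\end{proof}

\subsection{Convergence of the V-cycle}

\begin{theorem}[Convergence]\label{th:main}
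Let $\Omega$ be a polytope, let Assumptions~\ref{ass:mesh}--\ref{ass:patches} hold, and let $I_\ell$ be $I_\ell^U$ or $I_\ell^R$. The constants $\alpha$, $C_*$ and $C_I$ of \eqref{eq:alpha}, \eqref{eq:sum} and \eqref{eq:Istable} depend only on $d$, $k$, $\theta$, $C_0$, $\gamma$, $\Gamma$, $N_{\rm c}$ and $\omega$. For $L\geq1$ and $m\doteq\min_{1\leq\ell\leq L}m_\ell$ the following hold.
\begin{enumerate}
\item For every $m\geq1$,
\[
|a_L((\id-B_LA_L)\lambda,\lambda)|\leq C_*m^{-\alpha}\,a_L(B_LA_L\lambda,\lambda)\qquad\forall\lambda\in M_L .
\]
In particular $\lambda_{\min}(B_LA_L)\geq1/(1+C_*)$.
\item If $m^\alpha>2C_*$, the V-cycle contracts:
\[
\norm{a_L}{(\id-B_LA_L)\lambda}\leq\delta\,\norm{a_L}{\lambda}\quad\forall\lambda\in M_L,\qquad\delta\doteq\frac{C_*}{m^\alpha-C_*}<1 .
\]
\item If $m_\ell^\alpha<2C_*$ on at most $n$ levels, then
\[
\kappa(B_LA_L)\leq2\,(1+C_*)\,(2C_I^2)^n .
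\]
In particular, for any $m_L\geq1$ the variable V-cycle has a condition number bounded independently of the mesh size and of $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
The operator $B_\ell A_\ell$ is $\ah$-self-adjoint, by \eqref{eq:vcycle} and induction. Claim (1) is Theorem~\ref{th:sum} with $\ell_0=0$ and $\ell_1=L$, combined with Lemma~\ref{lem:balance}. If $\epsilon\doteq C_*m^{-\alpha}<1/2$, it places the spectrum of $B_LA_L$ in $[(1+\epsilon)^{-1},(1-\epsilon)^{-1}]$. This proves (2) with $\delta=\epsilon/(1-\epsilon)$.

For (3), let $b_\ell\doteq\max\{1,\lambda_{\max}(B_\ell A_\ell)\}$, so that $b_0=1$. By \eqref{eq:unroll},
\[
a_{\ell_1}(B_{\ell_1}A_{\ell_1}\lambda,\lambda)\leq b_{\ell_0}\,\Lambda_{\ell_0,\ell_1}(\lambda).
\]
If $m_\ell^\alpha\geq2C_*$ for $\ell_0<\ell\leq\ell_1$, then \eqref{eq:sum} gives $\Lambda_{\ell_0,\ell_1}(\lambda)\leq2\norm{a_{\ell_1}}{\lambda}^2$, so $b_{\ell_1}\leq2b_{\ell_0}$. On any single level, \eqref{eq:P} and \eqref{eq:Istable} give
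\[
\Lambda_{\ell-1,\ell}(\lambda)\leq\norm{\ah}{\lambda}^2+(C_I^2-1)\norm{\ah}{S_\ell^{m_\ell}\lambda}^2\leq C_I^2\norm{\ah}{\lambda}^2,
\]
so $b_\ell\leq C_I^2b_{\ell-1}$. The levels below the threshold split the others into at most $n+1$ runs of consecutive levels. Hence $b_L\leq2^{n+1}C_I^{2n}$, and (1) supplies the lower bound on the spectrum. A variable V-cycle has $m_\ell\geq\varkappa^{L-\ell}$, so its number of levels below the threshold is bounded in terms of $C_*$, $\alpha$ and $\varkappa$.
\end{proof}

\begin{remark}[Cost]
By Lemma~\ref{lem:sizes}, $\#\T_\ell\simeq\int_\Omega\eta_\ell^{-d}\lesssim\gamma^{-d(L-\ell)}\#\T_L$. With the spaces of \cite{Yemm} and patches of bounded size, one standard V-cycle therefore takes $O(m\,\#\T_L)$ operations, apart from assembly and the coarsest solve.
\end{remark}

\section{Necessity of a smoothing threshold}\label{sec:threshold}

By Theorem~\ref{th:main}(1), too little smoothing can only harm the upper end of the spectrum. It does so even on hierarchies that satisfy all the hypotheses of \cite{BM} on the domain and the meshes.

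\begin{theorem}[No universal number of smoothing steps]\label{th:threshold}
Let $\Omega=(0,1)^2$, and let $\T_\ell$ be the mesh of squares of side $H_\ell\doteq\nu^{-\ell}/3$, with an integer $\nu\geq2$. Take $k=0$, the face spaces of \cite{Yemm}, either prolongation, and the face-star smoother with $0<\omega<2/N_{\rm c}$. For every $m\geq1$ there is $\nu$, depending only on $m$ and $\omega$, such that the standard V-cycle with $m$ smoothing steps satisfies
\[
\kappa(B_LA_L)\geq\lambda_{\max}(B_LA_L)\geq2^{L-8}\qquad\forall L\geq1 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the local form.} On a straight face the unknown is a constant. Consider a square of side $H$ whose four sides are faces, with values $E,W,N,S$. By \eqref{eq:rec}, the reconstructed gradient is $(E-W,N-S)/H$, whatever the cell unknown. The condensed cell unknown is therefore the affine least-squares fit to the four values at the midpoints of the sides. It has the same gradient, and the value $(E+W+N+S)/4$ at the centre. So the two choices of $\Theta_t$ coincide, and
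\[
a_t(\mu,\mu)=(E-W)^2+(N-S)^2+\varsigma q^2,\qquad q\doteq\tfrac12(N+S-E-W),\quad\varsigma\doteq1/\sqrt2 .
\]

\emph{Step 2: a one-dimensional recursion.} Work first on the infinite grid, with face functions that are invariant under vertical translation. Let $v_i$ be the value on the vertical line $x=iH$, and $g_i$ the value on the horizontal faces of the column $((i-1)H,iH)$. Then $q_i=g_i-(v_{i-1}+v_i)/2$. The piecewise affine function $\Theta\mu$ depends only on $x$. On column $i$ it is the linear interpolant of $v_{i-1}$ and $v_i$, plus $q_i/2$. Its jump at node $i$ is thus $(q_{i+1}-q_i)/2$. With $\vartheta\doteq\omega/(2+\varsigma/2)$, one smoothing step is the simultaneous update
\begin{equation}\label{eq:jacobi}
v_i\leftarrow v_i-\vartheta\big(2v_i-v_{i-1}-v_{i+1}-\tfrac\varsigma2(q_i+q_{i+1})\big),\qquad g_i\leftarrow g_i-\vartheta\varsigma q_i .
\end{equation}

Let $f$ be a function of $x$ that is affine on each coarse column. Define $\mathcal Gf$ by averaging $f$ onto the fine faces as in \eqref{eq:prolongation}, smoothing $m$ times and applying $\Theta$. The map $\mathcal G$ is linear, reproduces affine functions and commutes with reflection about a coarse node. On a fine column, $\mathcal Gf$ depends only on the values of $f$ within $m+1$ columns of it.

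Take $f=\tfrac12\operatorname{sign}x$, so that initially $v_0=0$ and $v_i=g_i=\tfrac12$ for $i\geq1$. Put $b\doteq\vartheta(1-\varsigma/4)>0$. By \eqref{eq:jacobi} and induction, after $n$ steps $v_i=g_i=\tfrac12$ for $i>n$, and $v_n=\tfrac12-\tfrac12b^n$. After $m$ steps we thus have $q_{m+1}=b^m/4$ and $q_{m+2}=0$. Hence $\mathcal Gf$ has the jump $-b^m/8$ at node $m+1$.

\emph{Step 3: growth of the jumps.} Choose an integer
\[
\nu\geq\max\{10(m+2),\,128\,b^{-2m}\},
\]
and let $\mathcal J(f)$ be the sum of the squared jumps of $f$. Near a coarse node, placed at the origin, $f$ is the sum of an affine function, a multiple of $|x|$, and $\tfrac c2\operatorname{sign}x$, where $c$ is the jump of $f$. Under $\mathcal G$ the first part produces no jumps. On the fine nodes $|i|\leq m+1$, the second produces a sequence of jumps that is odd in $i$, and the third a sequence that is even in $i$. These two sequences are orthogonal. The sets of fine nodes belonging to different coarse nodes are disjoint, so Step 2 gives
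\begin{equation}\label{eq:jumps}
\mathcal J(\mathcal Gf)\geq\frac{b^{2m}}{64}\,\mathcal J(f)\geq\frac2\nu\,\mathcal J(f).
\end{equation}

\emph{Step 4: return to the square.} Let $\lambda_0\in M_0$ equal $1$ on the face $\{\tfrac13\}\times[\tfrac13,\tfrac23]$ and $0$ elsewhere, so that $\norm{a_0}{\lambda_0}^2=2+\varsigma/2<3$. Put $\lambda_\ell\doteq S_\ell^mI_\ell\lambda_{\ell-1}$. On the two cells adjacent to the face $\{\tfrac23\}\times[\tfrac13,\tfrac23]$, the function $\Theta\lambda_0$ agrees with a function $f_0$ of $x$ that is affine on either side of $x=\tfrac23$ and has the jump $\tfrac14$ there. Define $f_\ell\doteq\mathcal Gf_{\ell-1}$ on the infinite grids. By \eqref{eq:jumps}, $\mathcal J(f_L)\geq(2/\nu)^L/16$.

On level $\ell$, averaging, smoothing and reconstruction together propagate information by at most $(m+2)H_\ell$ in each coordinate direction. Moreover $\sum_{\ell\geq1}(m+2)H_\ell\leq H_0/9$. Hence all jumps of $f_L$ lie within $H_0/9$ of $x=\tfrac23$. For the same reason, $\lambda_L$ agrees with its counterpart on the infinite grid in the square with centre $(\tfrac23,\tfrac12)$ and side $2H_0/3$. This square contains at least $\nu^L/2$ rows of fine cells. Each row has energy at least $\varsigma\sum_iq_i^2\geq\varsigma\mathcal J(f_L)$, the sum running over the columns inside the square. Therefore
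\[
\norm{a_L}{\lambda_L}^2\geq\varsigma\,2^L/32 .
\]

Apply \eqref{eq:descent} to $\lambda=\lambda_L$ with $\ell_0=0$ and $\ell_1=L$. By \eqref{eq:P} and the self-adjointness of $S_\ell$, we have $a_0(u_0,\lambda_0)=\norm{a_L}{\lambda_L}^2$. Lemma~\ref{lem:balance} then gives
\[
a_L(B_LA_L\lambda_L,\lambda_L)\geq\norm{a_0}{u_0}^2\geq\norm{a_L}{\lambda_L}^4/3,
\]
so $\lambda_{\max}(B_LA_L)\geq\varsigma\,2^L/96\geq2^{L-8}$. Finally, $\dim M_L>\dim M_{L-1}$, so some $\lambda\neq0$ satisfies $P_{L-1}S_L^m\lambda=0$. For this $\lambda$ we have $\Lambda_{0,L}(\lambda)\leq\norm{a_L}{\lambda}^2$, and hence $\lambda_{\min}(B_LA_L)\leq1$.
\end{proof}

The threshold of Theorem~\ref{th:main} must therefore depend on the coarsening ratio. The example does not decide whether one smoothing step suffices on a particular hierarchy with a small ratio.

\section{Conclusion}

With sufficiently many smoothing steps, the HHO V-cycle of \cite{BM} converges uniformly on every bounded polytope and every hierarchy satisfying Assumption~\ref{ass:mesh}. The shape of an agglomerate enters only through the number $h_t|\partial t|/|t|$, which can be monitored during coarsening, and the domain enters only through the density of its complement. The lower spectral bound needs no smoothing threshold, whereas the upper bound does. We have not determined the best exponent $\alpha$ or the dependence on $k$, and interfaces whose perimeter ratio grows without bound remain outside the theory.

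\begin{thebibliography}{99}

\bibitem{BM} S.~Badia and J.~Manyer, \emph{Geometric multigrid solvers for hybrid high-order methods on polytopal meshes}, arXiv:2603.00860 (2026).

\bibitem{BM2} S.~Badia and J.~Manyer, \emph{Geometric multigrid preconditioners for conforming finite element methods on arbitrarily agglomerated meshes}, arXiv:2611.06012 (2026).

\bibitem{BPX} J.~H. Bramble, J.~E. Pasciak and J.~Xu, \emph{The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms}, Math. Comp. 56 (1991), 1--34.

\bibitem{Br99} S.~C. Brenner, \emph{Convergence of nonconforming multigrid methods without full elliptic regularity}, Math. Comp. 68 (1999), 25--53.

\bibitem{Br04} S.~C. Brenner, \emph{Convergence of nonconforming V-cycle and F-cycle multigrid algorithms for second order elliptic boundary value problems}, Math. Comp. 73 (2004), 1041--1066.

\bibitem{BCGS} S.~C. Brenner, J.~Cui, T.~Gudi and L.-Y. Sung, \emph{Multigrid algorithms for symmetric discontinuous Galerkin methods on graded meshes}, Numer. Math. 119 (2011), 21--47.

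\bibitem{Davies} E.~B. Davies, \emph{Sharp boundary estimates for elliptic operators}, arXiv:math/9809171 (1998).

\bibitem{DDKMR} D.~A. Di~Pietro, Z.~Dong, G.~Kanschat, P.~Matalon and A.~Rupp, \emph{Homogeneous multigrid for hybrid discretizations: application to HHO methods}, arXiv:2403.15858 (2024).

\bibitem{DD} D.~A. Di~Pietro and J.~Droniou, \emph{The Hybrid High-Order Method for Polytopal Meshes}, Springer, 2020.

\bibitem{DE} D.~A. Di~Pietro and A.~Ern, \emph{Discrete functional analysis tools for discontinuous Galerkin methods with application to the incompressible Navier--Stokes equations}, Math. Comp. 79 (2010), 1303--1330.

\bibitem{DY} J.~Droniou and L.~Yemm, \emph{Robust hybrid high-order method on polytopal meshes with small faces}, arXiv:2102.06414 (2021).

\bibitem{Duan} H.-Y. Duan, S.-Q. Gao, R.~C.~E. Tan and S.~Zhang, \emph{A generalized BPX multigrid framework covering nonnested V-cycle methods}, Math. Comp. 76 (2007), 137--152.

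\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Hajlasz} P.~Haj{\l}asz, \emph{Pointwise Hardy inequalities}, Proc. Amer. Math. Soc. 127 (1999), 417--423.

\bibitem{Oswald} P.~Oswald, \emph{Intergrid transfer operators and multilevel preconditioners for nonconforming discretizations}, Appl. Numer. Math. 23 (1997), 139--158.

\bibitem{Wong} M.~H. Wong, \emph{The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations}, arXiv:2607.23391 (2026).

\bibitem{Yemm} L.~Yemm, \emph{A new approach to handle curved meshes in the hybrid high-order method}, arXiv:2212.05474 (2022).

\end{thebibliography}

\end{document}
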